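# Many conditionally independent responses can replace the linearity condition in sliced inverse regression and improve its rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A $q$-dimensional response is regressed on a $p$-dimensional covariate through $K$ indices and unknown links. Under the linearity condition, multivariate sliced inverse regression (SIR) estimates the effective dimension reduction (EDR) space at rate $\sqrt n$. We construct a polynomial-time estimator which does not need this condition and whose error is
$$O_p\Big(\sqrt{\frac{p}{nq\lambda}}+\frac{1}{n\lambda}\sqrt{\frac pq}+n^{-s/K}\Big),$$
where $\lambda$ is the signal per response. We assume that the errors are independent, that the slice probabilities have smoothness $s>1$ and separate the values of the indices, and that the covariate is sub-Gaussian with bounds on its low-dimensional marginal densities. We also require that $p\le(1-\eta)n$ for some $\eta>0$, and that $q\lambda$ and $nq\lambda^2$ exceed a constant. The first two terms are minimax optimal, and so is the third when $p$ is proportional to $n$. The first stage of the estimator remains $\sqrt n$-consistent under the classical assumptions.

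**Keywords:** dimension reduction, multivariate response, sliced inverse regression, linearity condition, minimax rate.

## 1 Introduction

Many regression problems involve hundreds of responses, such as the wavelengths of a spectrum, which depend on the covariate through the same few linear combinations. Coudret, Girard and Saracco (2013) describe this situation by the model
$$y^{(j)}=f_j(B'x,\varepsilon^{(j)}),\qquad j=1,\dots,q. \tag{1}$$
Here $x\in\mathbb R^p$ has mean $\mu$ and invertible covariance matrix $\Sigma$, the error vector is independent of $x$, and the links $f_j$ are unknown. The matrix $B$ has $K<p$ columns, with $K$ fixed and known. We normalize $B'\Sigma B=I_K$ and put $u=B'(x-\mu)$.

The EDR space $\mathrm{Span}(B)$ is to be estimated from $n$ independent observations. The error $\Delta(V)$ of a basis $V$ is the sine of the largest principal angle between $\mathrm{Span}(\Sigma^{1/2}V)$ and $\mathrm{Span}(\Sigma^{1/2}B)$.

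The MSIR method of Coudret, Girard and Saracco aggregates the $q$ marginal SIR estimates. Their main theorem gives an error $O_p(n^{-1/2})$ for fixed $p$ and $q$. Its proof uses that each marginal SIR recovers the whole EDR space, and it relies on the linearity condition

(LC) $\quad\mathbb E(x\mid u)$ is an affine function of $u$.

Adding responses does not improve the order of the error of MSIR, as an example in Section 4 shows.

This paper determines how much can be gained from a large $q$. We assume independent errors, a regular sub-Gaussian covariate, and $s$-smooth slice probabilities which separate the values of $u$; see (B1)–(B3) below. For a signal of constant order per response and $q$ above a constant, the conclusions are as follows.

- Condition (LC) can be dropped, and no single response has to determine the EDR space.
- For $p\le(1-\eta)n$ and $q\le pn^{2s/K-1}$, the minimax error is of order $\sqrt{p/(nq)}$.
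- For $\eta n\le p\le(1-\eta)n$, the minimax error is of order $q^{-1/2}+n^{-s/K}$. Thus consistency does not require $p/n\to0$.

Weak signals are covered as well.

*Remark 1.* Assumptions (B1)–(B3) neither imply nor follow from the assumptions used for MSIR. We therefore also prove that the first stage of the estimator keeps the rate $\sqrt n$ under the latter, with a weaker coverage condition and with $q$ unrestricted.

Section 2 reviews earlier work. Section 3 presents the estimators, their rates and the lower bounds. Two examples are worked out in Section 4, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 Brief review of known rates

### 2.1 Univariate response

**Inverse regression.** SIR is due to Li (1991). Duan and Li (1991) bounded its bias when (LC) fails. Lin, Zhao and Liu (2018) showed that, under their regularity conditions, SIR is consistent if and only if $p/n\to0$. Minimax rates, of order $\sqrt{p/n}$ for fixed $K$ and fixed signal, are given by Lin, Li, Huang and Liu (2021) and Huang, Tian and Lin (2023).

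**Forward regression.** For fixed $p$, Hristache, Juditsky, Polzehl and Spokoiny (2001) and Xia, Tong, Li and Zhu (2002) replace (LC) by smoothness. They alternate between smoothing along the current indices and updating them. Our last step uses this idea.

### 2.2 Multivariate response

**Dimension reduction.** Zhang, Zhu and Ma (2017) obtain a $\sqrt n$-consistent and efficient estimator in fixed dimensions. Liu, Zhang and Li (2026) reach the rate $\sqrt{p/n}$ under (LC). Tian, Wu and Feng (2025) treat additive independent errors without (LC). They use a known score function of $x$ and obtain the rate $\sqrt{p\log(pq)/n}$. Tian (2026) estimates the score, at the cost of an additional term. None of these rates decreases with $q$, or gives consistency when $p$ is proportional to $n$.

**Shared subspaces and factor models.** A two-term rate of the kind found below is known for the singular subspaces of a noisy matrix (Cai and Zhang, 2018). Related results hold in multi-task learning, for linear tasks (Niu, Su, Xu and Yang, 2024) and for single-index tasks with a Gaussian design (Cai, Chakraborty and Kpotufe, 2026). In model (1), all responses are observed at the same $n$ points, drawn from an unknown law. The error caused by nonlinear links then does not average out over the responses, and this is the main difficulty. Feng (2023) uses many noisy measurements to match observations on a latent variable, and we share this point of view.

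**Borrowed tools.** We use slices of bounded size (Hsing and Carroll, 1992), slicing by clustering (Setodji and Cook, 2004), polynomial inverse regression (Bura and Cook, 2001) and deletion of the diagonal of a Gram matrix (Florescu and Perkins, 2016). Our bounds on design matrices adapt the net argument of Litvak, Pajor, Rudelson and Tomczak-Jaegermann (2005) and the small-ball method of Koltchinskii and Mendelson (2015).

## 3 An SIR approach for many responses

### 3.1 Population version

Cut the range of each $y^{(j)}$ into finitely many nonrandom slices, and let $S$ be the vector of all slice indicators. Fix $s>1$, $\ell=\lceil s\rceil-1$, $L\ge1$ and a nonincreasing function $\psi:[1,\infty)\to(0,1]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

- **(B1)** The vector $x^*=\Sigma^{-1/2}(x-\mu)$ satisfies $\mathbb E\exp((a'x^*)^2/L^2)\le2$ for all unit $a$. Its orthogonal projections of dimensions $K$ and $K+1$ have densities bounded by $L$. The index $u$ takes its values in a closed convex set $\mathcal U\supset\{|t|\le1/L\}$. For every $\varrho\ge1$, its density is at least $\psi(\varrho)$ on $\mathcal U_\varrho=\{t\in\mathcal U:|t|\le\varrho\}$.
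- **(B2)** The errors $\varepsilon^{(1)},\dots,\varepsilon^{(q)}$ are independent.
- **(B3)** We have $\mathbb E(S\mid u)=\sqrt{q\lambda}\,m(u)$, where $\lambda\in(0,1]$ and $m$ is defined on $\mathbb R^K$. The derivatives of $m$ of orders $1,\dots,\ell$ have norm at most $L$, and the last one is $(s-\ell)$-Hölder with constant $L$. Moreover,
$$|m(t_1)-m(t_2)|\ge\psi(\varrho)|t_1-t_2|\qquad\text{for all }\varrho\ge1\text{ and }t_1,t_2\in\mathcal U_\varrho .$$

Assumption (B1) involves no symmetry and no smoothness of the law of $x$. It allows bounded or unbounded indices. It holds, for instance, for any sub-Gaussian vector plus an independent standard Gaussian vector. The separation in (B3) is required only of the responses taken together.

To see why (LC) can be dropped, write $x^*=(u,z)$ in suitable orthonormal coordinates. SIR looks for the $K$ directions in which $W=\mathbb E\,\mathbb V(x^*\mid y)$ is smallest. Since $z$ and $y$ are independent given $u$, we have $W_{zz}\succeq\mathbb E\,\mathbb V(z\mid u)$ for every $q$. On the other hand, $W_{uu}$ is the error made in predicting $u$ from $y$, and many responses make it small. The directions found by SIR are then close to the EDR space, whatever the shape of $\mathbb E(z\mid u)$.

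### 3.2 Sample version

Fix $\eta\in(0,1)$ and a tuning constant $\theta\in(0,1)$. Split the sample into parts $I_1,I_2,I_3$, with $|I_1|=2n_*$, $n_*=\lfloor\eta n/8\rfloor$ and $|I_3|=\lfloor\eta n/4\rfloor$. Put $N=|I_2|$. Ties are broken arbitrarily, and the output is arbitrary if a step is undefined.

**Compression step.** From $I_1$, form the matrix $Y$ with rows $(S_{2i}-S_{2i-1})'/\sqrt{n_*}$. Let $G$ be $YY'$ with its diagonal set to zero. Let the diagonal matrix $\Lambda$ contain the $d$ eigenvalues of $G$ that exceed $\theta\lambda_{\max}(G)$, and let $O$ contain the corresponding orthonormal eigenvectors. Define
$$A=\Lambda^{-1/2}O'Y,\qquad w_i=AS_i\in\mathbb R^d\quad(i\notin I_1).$$

**Slicing step.** Let $k=\lceil\binom{d+\ell}{\ell}/\theta\rceil$. Among the remaining points $w_i$, $i\in I_2$, choose the one whose $(k-1)$th nearest remaining neighbor is closest. Remove it with its $k-1$ nearest neighbors to form a slice, and repeat. Leftover points form a last slice. A slice is called *early* if at least $\theta N$ points remained when it was formed.

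**Inverse regression step.** Let $\mathcal F\subset\mathbb R^N$ be the space of vectors that coincide, on each slice, with a polynomial in $w_i$ of degree at most $\ell$. Let $\Pi$ be the orthogonal projector on $\mathcal F$. Denote by $X$, $\bar x$ and $\hat\Sigma$ the design matrix, the mean and the covariance matrix of $I_2$, and put
$$\hat W=X'(I-\Pi)X/N .$$
The first-stage estimator $\hat V_0$ consists of $\hat\Sigma$-orthonormal eigenvectors associated with the $K$ smallest eigenvalues of $\hat\Sigma^{-1}\hat W$.

### 3.3 An asymptotic result under the classical assumptions

Let $U$ have rows $u_i'$, $i\in I_2$. Let $\hat e_i'$ be the rows of $(I-\Pi)U$, and put $\hat\tau=(N^{-1}\sum|\hat e_i|^4)^{1/4}$.

**Theorem 1.** *In model (1), fix $p$, $B$ and the law of $x$, and assume (LC) and $\mathbb E|x|^4<\infty$. The number of responses, the links, the slices and the joint law of the errors may vary with $n$, subject to*
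$$\mathrm{Cov}(u,S)\,\mathrm{Cov}(S,u)\succeq\gamma qI_K \tag{2}$$
*for a constant $\gamma>0$. Then, for every sufficiently small $\theta$, we have $\Delta(\hat V_0)=O_p(\hat\tau\,n^{-1/2})$ and $\hat\tau=O_p(1)$.*

See Appendix A.2 for the proof. In a fixed model, (2) holds as soon as one marginal SIR matrix has rank $K$. Theorem 1 therefore covers the setting of MSIR. The additional factor $\hat\tau$ is small when the responses predict the indices well.

### 3.4 A refined version

Two more steps lead to the optimal rate. The first removes the effect of large indices, which the responses may separate poorly. The second removes the bias due to the failure of (LC). Both work in the affine space $\mathcal A=\{V:\hat V_0'\hat\Sigma V=I_K\}$.

**Trimming step.** Let $R=\sqrt{32K/\eta}$. Start from $V=\hat V_0$ and repeat the following $\lceil s\log_2n\rceil$ times. Let $J$ be the set of points of early slices such that $|V'(x_i-\bar x)|\le3R$. Replace $V$ by a solution $V_+$ of the linear program
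$$\min_{V_+\in\mathcal A,\ f\in\mathcal F^K}\ \sum_{i\in J}|V_+'x_i-f_i|_1 . \tag{3}$$

**Local step.** Let $r\in(0,1)$ be a second tuning constant and $T=\lceil\log_2(n/p)\rceil$. Take disjoint batches of $I_3$ of sizes
$$N_l=\big\lfloor|I_3|/(2(T+1-l)^2)\big\rfloor,\qquad l=0,\dots,T.$$
If $p>r^{3K}N_0$, skip this step. Otherwise, in each batch, compute $t_i=V'(x_i-\bar x)$ with the current $V$, and keep the points with $|t_i|\le r$.

In batch $0$, regress $w_i$ on $(1,t_i)$ by least squares. Let $\hat D$ be the slope and $\hat D^+$ its pseudo-inverse.

In batch $l=1,\dots,T$, cut $[-r,r]^K$ into $\lfloor r^3N_l^{1/K}\rfloor^K$ equal cubes. Minimize
$$\sum_{i\text{ kept}}|\hat D^+w_i-\Theta'(x_i-\bar x)-F(t_i)|^2 \tag{4}$$
over the matrices $\Theta$ with $\hat V_0'\hat\Sigma\Theta=0$ and the maps $F$ that are polynomial of degree at most $\ell$ on each cube. Add the minimizer $\hat\Theta$ to $V$.

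The final value of $V$ is denoted by $\hat V$. It is computed in polynomial time and does not use $\lambda$. Define
$$\sigma^2=\frac1{q\lambda}+\frac1{nq\lambda^2},\qquad \rho=\sigma\sqrt{\frac pn}+n^{-s/K}.$$

**Theorem 2.** *There are positive constants $\theta,r,\sigma_0,C$ and a sequence $\alpha_n\to0$, depending only on $K,s,L,\psi,\eta$, with the following property. Under model (1) and (B1)–(B3), if $p\le(1-\eta)n$ and $\sigma\le\sigma_0$, then*
$$\mathbb P\big(\Delta(\hat V)>Ca\rho\big)\le\frac1a+\alpha_n\qquad\text{for all }a\ge1 .$$

The proof occupies Appendices A.3 and A.4. There is no upper limit on $q$ or on the number of slices.

*Remark 2.* Assumption (B2) is used only to write $S$ as $q$ conditionally independent blocks of bounded norm. The theorem therefore extends to errors that are arbitrarily dependent within independent groups of bounded size.

### 3.5 Optimality

Let $\mathcal P$ be the class of models (1) that satisfy (B1)–(B3) for given $p,q,\lambda$, each response being cut at $0$. The estimators below may use the unsliced responses.

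**Theorem 3.** *There are $L_0,\psi_0,q_0$, depending only on $K$ and $s$, such that the following holds for $L\ge L_0$, $\psi\le\psi_0$ and $q\ge q_0$. For each $\eta\in(0,1)$ there is $c>0$ such that, for large $n$, every estimator $\tilde V$ satisfies $\sup_{\mathcal P}\mathbb P(\Delta(\tilde V)\ge c\rho_*)\ge1/2$, where*

*(a) $\rho_*=\min(1,\sigma\sqrt{p/n})$ for any $p>K$;*

*(b) $\rho_*=n^{-s/K}$ if $p\ge\eta n$;*

*(c) $\rho_*=1$ if $p\ge(1+\eta)n$.*

*These bounds remain true if (LC) is also imposed.*

See Appendix A.5 for the proof. In the range of Theorem 2, the minimax rate is thus $\rho$ whenever $p\ge\eta n$ or $\sigma\sqrt{p/n}\ge n^{-s/K}$. In these cases, assuming (LC) would not improve the rate. The two theorems also give the exact condition for consistency in proportional dimension.

**Corollary 1.** *Let $\mathcal P$ be as in Theorem 3, and suppose that $p/n\to\gamma\in(0,\infty)$ with $\gamma\ne1$. A uniformly consistent estimator of the EDR space exists if and only if $\gamma<1$, $q\lambda\to\infty$ and $nq\lambda^2\to\infty$.*

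## 4 Two examples

**Single index model.** Let $x\sim\mathcal N_p(0,I)$ and $y^{(j)}=u+\varepsilon^{(j)}$, with independent standard normal errors, fixed $p$ and $q$, and slices cut at $0$. Each marginal SIR direction is proportional to the least squares slope of $\mathbb I[y^{(j)}>0]$ on $x$.

To first order, MSIR averages these directions. Its component orthogonal to $B$ is therefore
$$(\beta n)^{-1}\sum_iz_i\big(\bar S_i-\tfrac12-\beta u_i\big)+o_p(n^{-1/2}),$$
where $\bar S_i$ is the proportion of positive responses and $\beta=\mathrm{Cov}(u,\Phi(u))=1/(2\sqrt\pi)$. Since $\mathbb V(\bar S_i)=1/12+1/(6q)$, each coordinate has asymptotic variance
$$\frac1n\Big(\frac\pi3-1+\frac{2\pi}{3q}\Big).$$
This stays of order $1/n$ however large $q$ is. In contrast, (B3) holds here for every $s$, with $\lambda=1$. For $q$ above a constant and at most polynomial in $n$, Theorem 2 with $s$ large enough gives the error $O_p((nq)^{-1/2})$.

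**Multiple indices model.** Let
$$y^{(j)}=\sqrt\lambda\,\omega_j'u+\varepsilon^{(j)}, \tag{5}$$
with the same errors and slices, and with any covariate satisfying (B1). Suppose that
$$\frac1q\sum_j(1+|\omega_j|)^{2\ell+2}\le C_0,\qquad\frac1q\sum_j\omega_j\omega_j'\,\mathbb I[|\omega_j|\le C_0]\succeq\frac12I_K . \tag{6}$$
The coordinates of $m(t)$ are $\Phi(\pm\sqrt\lambda\,\omega_j't)/\sqrt{q\lambda}$. The first condition in (6) bounds the derivatives of $m$ up to order $\ell+1$. The second gives the separation, with $\psi(\varrho)=c\exp(-C_0^2\varrho^2/2)$. Hence (B3) holds.

For $K\ge2$, no marginal regression determines the EDR space. One may even take $\lambda\ll1/n$, so that each response alone cannot be told from noise. Theorem 2 still applies if $q$ is large enough.

## 5 Concluding remarks

Under (B1)–(B3), many responses make the linearity condition unnecessary, lower the error below $\sqrt{p/n}$ down to the floor $n^{-s/K}$, and allow $p$ to be any fixed fraction of $n$ smaller than one.

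Some questions remain open. We have not shown that the term $n^{-s/K}$ is necessary when $p=o(n)$. Theorem 2 does not cover $\sigma>\sigma_0$ or $p/n\to1$. Finally, $\theta$ and $r$ depend on the constants of the class, and we have not studied how to choose them from data.

## A Proofs

### A.1 Conventions

The estimators are affine equivariant in $x$ and do not change when $S$ is multiplied by a positive constant. We may therefore assume that $\mu=0$, $\Sigma=I$ and $x=(u,z)$, and we split vectors and matrices accordingly. Given $I_1$ and all the pairs $(u_i,y_i)$, the space $\mathcal F$ is fixed, and the $z_i$, $i\in I_2$, are independent with the law of $z$ given $u=u_i$. Let $Z$ be the matrix with rows $z_i'$. When $d$ is bounded, $\dim\mathcal F\le2\theta N$ for large $n$.

The abbreviation "whp" means with probability tending to one, uniformly over the models considered. The constants $c,C$ do not depend on $\theta$ or $r$. The constants $C_\theta$ may depend on $\theta$, and $C_r$ on both.

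We use four standard results (Vershynin, 2018, Theorems 4.6.1, 2.8.1, 8.1.6 and 8.3.23).

- **(T1)** For $N\ge p$ independent isotropic vectors with bounded sub-Gaussian norms, $\|X\|\le C\sqrt N$ whp.
- **(T2)** A sum of $q$ independent centered variables with bounded sub-exponential norms exceeds $C(\sqrt{qa}+a)$ in absolute value with probability at most $2e^{-a}$.
- **(T3)** Suppose that the increments of a process have sub-Gaussian norms bounded by a metric with covering numbers $\mathcal N(\epsilon)$. Then its oscillation exceeds $C(\int\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+a\cdot\mathrm{diam})$ with probability at most $2e^{-a^2}$.
- **(T4)** Over a class of sets of VC dimension $v$, the expected uniform deviation between frequencies in a sample of size $N$ and probabilities is at most $C\sqrt{v/N}$.

We also need one algebraic fact. Let $M$ have $n_*$ rows, and let $P$ be the projector on the row space of $O'M$. Then $M(I-P)=(I-OO')M(I-P)$, so that
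$$\|M(I-P)\|^2\le\|(I-OO')MM'(I-OO')\|\le\theta\lambda_{\max}(G)+\|G-MM'\|. \tag{7}$$

### A.2 Proof of Theorem 1

Divide $S$ by $\sqrt q$, so that $|S|=1$. By Chebyshev's inequality, $Y'Y-2\mathbb V(S)$ tends to zero in probability in Frobenius norm, whatever $q$ is. The same holds for the error of the sample covariance matrix of $(x,S)$. Moreover $\|G-YY'\|\le2/n_*$ and $\mathrm{tr}(YY')\le2$, while (2) gives $\|\mathbb V(S)\|\ge\gamma$. Hence $\gamma\le\lambda_{\max}(G)\le2$ and $d\le2/(\theta\gamma)$ whp.

Let $P$ project on the row space of $A$. By (7) with $M=Y$, whp $\|(I-P)\mathbb V(S)(I-P)\|\le2\theta$, and so $\|\mathrm{Cov}(u,S)(I-P)\|^2\le2\theta$. For a unit $a\in\mathbb R^K$, put $v=P\,\mathrm{Cov}(S,u)a$. Then $\gamma-2\theta\le|v|^2\le1$ and
$$\mathbb V(a'u-v'S)=1-2|v|^2+\mathbb V(v'S)\le1-|v|^2 .$$
As $v'S$ is linear in $w$, the $K$ smallest eigenvalues of $\hat\Sigma^{-1}\hat W$ are at most $1-\gamma/2$ whp when $\theta\le\gamma/8$. They are also at most $2\hat\tau^2$, since $\|\hat W_{uu}\|\le\hat\tau^2$. Hence they are at most $\sqrt2\,\hat\tau$.

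Condition (LC) gives $\mathbb E(z\mid u)=0$. Put $\chi_i=\mathbb E(|z_i|^2\mid u_i)$ and consider $N^{-1}\mathrm{tr}(Z'\Pi Z)$. Its diagonal part satisfies, whp,
$$N^{-1}\sum\Pi_{ii}|z_i|^2\le(2\theta)^{1/2}\Big(N^{-1}\sum|z_i|^4\Big)^{1/2}\le C\sqrt\theta .$$
Its off-diagonal part is conditionally centered, with variance at most $2N^{-2}\sum_{i,j}\Pi_{ij}^2\chi_i\chi_j\le2N^{-2}\sum\chi_i^2=o_p(1)$. Thus $\hat W_{zz}\succeq(1-\gamma/8)I$ whp for small $\theta$.

Let $b$ be a column of $\hat V_0$, with eigenvalue $\omega$. Then
$$(\hat W_{zz}-\omega\hat\Sigma_{zz})b_z=-(\hat W_{zu}-\omega\hat\Sigma_{zu})b_u ,$$
and the matrix on the left is at least $(\gamma/4)I$ whp. The conditional mean of $\|\hat W_{zu}\|_F^2$ is
$$N^{-2}\sum|\hat e_i|^2\chi_i\le N^{-1}\hat\tau^2\Big(N^{-1}\sum\chi_i^2\Big)^{1/2},$$
and $\hat\Sigma_{zu}=O_p(n^{-1/2})$. Since $\hat\Sigma\to I$, we obtain $|b_z|=O_p(\hat\tau n^{-1/2})$, and the same bound for $\Delta(\hat V_0)$.

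Finally, on each slice, $\sum|\hat e_i|^4\le(\sum|u_i|^2)^2\le k\sum|u_i|^4$. Hence $\hat\tau=O_p(1)$. ∎

### A.3 Three lemmas

Here and in A.4, the assumptions of Theorem 2 are in force, and $S$ is divided by $\sqrt{q\lambda}$. Then
$$w_i=g(u_i)+\xi_i,\qquad g=Am,\qquad\xi_i=A(S_i-m(u_i)).$$
The constants are chosen in the following order: a large radius $R_1\ge8R$, then $\theta\le\eta/32$, then $r$, then $\sigma_0\le1$. Finally, $n$ is taken large.

**Lemma 1.** *Given $R_1$, if $\theta$ and then $\sigma_0$ are small enough, the following hold whp.*

1. *On $\{|t|\le\log n\}$, the derivatives of $g$ of orders $1,\dots,\ell$ are bounded by $C$, and $\|\nabla^\ell g(t_1)-\nabla^\ell g(t_2)\|\le C(|t_1-t_2|^{s-\ell}+n^{-s})$.*
2. *For $1\le\varrho\le R_1$, we have $|g(t_1)-g(t_2)|\ge\psi(\varrho)|t_1-t_2|/4$ on $\mathcal U_\varrho$.*
3. *We have $d\le C_\theta$. Given $I_1$ and the covariates, the $\xi_i$ are independent and centered, and $|\xi_i|$ has sub-Gaussian norm at most $C_\theta\sigma$.*

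*Proof.* We begin with an observation.

$(*)$ For $\varrho\ge1$ and $\omega>0$, there is $c(\varrho,\omega)>0$ such that $\mathbb V(a'm(u))\ge c(\varrho,\omega)$ whenever $|a|=1$ and $|\nabla(a'm)(t)|\ge\omega$ at some $t\in\mathcal U_\varrho$.

Indeed, by convexity, $\mathcal U_\varrho$ contains the ball with center $(1-\epsilon)t$ and radius $\epsilon/L$. For a small $\epsilon=\epsilon(\varrho,\omega)$, the function $a'm$ increases on this ball at speed at least $\omega/2$ in a fixed direction. The density of $u$ is at least $\psi(\varrho)$ there, which proves $(*)$.

*The Gram matrix.* Write $Y=M+E$, where $M$ is the conditional mean given the covariates. As $m$ is Lipschitz, whp we have $\|M\|_F\le C$, $\|M'M-2\mathbb V(m(u))\|_F=o(1)$, and all rows of $M$ have norm $o(1)$. By $(*)$ at $t=0$, we also have $\|M\|\ge c$.

Condition on the covariates and put $\sigma_1=(q\lambda)^{-1/2}$. By (B2) and Hoeffding's lemma, $v'Ea$ has sub-Gaussian norm at most $C\sigma_1|v||a|/\sqrt n$. A union bound over two $1/4$-nets of the unit sphere of $\mathbb R^{n_*}$ gives $\|EM'\|\le C\sigma_1$ whp.

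Let $e_{ij}$ be the block of response $j$ in row $i$ of $\sqrt{n_*q\lambda}\,E$. These blocks are independent, centered and of norm at most $4$. At a unit vector $v$, the quadratic form of the off-diagonal part of $EE'$ equals
$$\frac1{n_*q\lambda}\sum_{j=1}^q\Big(\Big|\sum_iv_ie_{ij}\Big|^2-\sum_iv_i^2|e_{ij}|^2\Big).$$
The terms are independent and centered. They have bounded sub-exponential norms, by the bounded differences inequality applied to $|\sum_iv_ie_{ij}|$. By (T2) and a net, this off-diagonal part has norm at most $C(\sqrt{nq}+n)/(nq\lambda)\le C\sigma$ whp.

Deleting a diagonal at most doubles an operator norm. Therefore
$$\|G-MM'\|\le C\sigma+o(1),$$
and this is a small multiple of $\theta$ if $\sigma_0$ is small. It follows that $c\le\lambda_{\max}(G)\le C$ and $d\le C/\theta$.

*The signal part of $A$.* Let $A_0=\Lambda^{-1/2}O'M$, and let $P$ project on its row space. The last display gives $\|A_0A_0'-I\|\le1/2$, so $|Pa|/2\le|A_0a|\le2|a|$ for all $a$. By (7), $\mathbb V(a'm(u))\le C\theta$ for all unit $a$ with $Pa=0$. For small $\theta$, $(*)$ then implies that $\|(I-P)\nabla m\|\le\psi(R_1)/4$ on $\mathcal U_{R_1}$. By convexity and (B3),
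$$|A_0m(t_1)-A_0m(t_2)|\ge\tfrac38\psi(\varrho)|t_1-t_2|\qquad\text{on }\mathcal U_\varrho,\ \varrho\le R_1 .$$

*The noise part of $A$.* Let $A_1=\Lambda^{-1/2}O'E$. Let $\mathcal T$ consist of $0$, the partial derivatives of $m$ of orders $1,\dots,\ell$, and the quotients
$$\frac{\partial m(t_1)-\partial m(t_2)}{|t_1-t_2|^{s-\ell}+n^{-s}},$$
where $\partial$ has order $\ell$ and all arguments have norm at most $\log n$. This set is bounded. It is parametrized by at most $2K$ variables, with Hölder constants at most $Cn^s$. Its covering numbers are thus at most $(Cn/\epsilon)^C$.

Applying (T3) to $v'Ea$, with $|v|=1$ and $a\in\mathcal T$, gives $\sup_{\mathcal T}|Ea|\le C\sigma_1$ whp. Hence $\sup_{\mathcal T}|A_1a|\le C_\theta\sigma$. Since $g=A_0m+A_1m$, assertions 1 and 2 follow for small $\sigma_0$.

Finally, the diagonal entries of $YY'$ are at most $2/(n_*\lambda)$, so $\|A\|^2\le1+C_\theta/(n\lambda)$. Each coordinate of $\xi_i$ has sub-Gaussian norm at most $C\sigma_1\|A\|\le C_\theta\sigma$. This gives assertion 3. ∎

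From now on we condition on a part $I_1$ for which Lemma 1 holds. Whp, all $|u_i|$ are at most $\log n$. By (T1) and Chebyshev's inequality, the following also hold whp on $I_2$:
$$\begin{gathered}\|X\|\le C\sqrt N,\qquad\bar u=o(1),\qquad\hat\Sigma_{uu}=I+o(1),\qquad\sum|u_i|^4\le CN,\\ \#\{i:|u_i|>R\}\le\eta N/16,\qquad\sum|\xi_i|^a\le C_\theta N\sigma^a\quad(a=1,2,s).\end{gathered} \tag{8}$$

**Lemma 2.** *Whp, every early slice has diameter at most $h=C_\theta(\sigma+n^{-1/K})$ in the variable $w$.*

*Proof.* By (8), all but $\theta N/2$ points satisfy $|u_i|\le C_\theta$ and $|\xi_i|\le C_\theta\sigma$. Cover the range of their indices by at most $\theta N/(2k)$ cubes of side $C_\theta n^{-1/K}$. As long as $\theta N$ points remain, some cube contains $k$ remaining points of this kind. Since $g$ is Lipschitz, their values $w_i$ are within $C_\theta(\sigma+n^{-1/K})$ of one another. The slice actually chosen has at most twice this diameter. ∎

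**Lemma 3.** *There is $\kappa>0$, not depending on $R_1$ or $\theta$, such that whp*
$$\#\{i\in I_2:|v'z_i-f_i|\ge\kappa|v|\}\ge3\eta N/16\qquad\text{for all }v\in\mathbb R^{p-K},\ f\in\mathcal F .$$

*Proof.* Suppose that (8) holds and that the assertion fails for some $\kappa<1$. Then there are a unit $v$ and a set $J\subset\{i:|u_i|\le R\}$, with $|J|\ge(1-\eta/4)N$, on which $|v'z_i-f_i|<\kappa$. Replace $v$ by the nearest point $v_0$ of a $\kappa$-net of size at most $(3/\kappa)^p$. The vector $(v_0'z_i)_{i\in J}$ has norm at most $C\sqrt N$, and it lies within $C\kappa\sqrt N$ of the restriction of $\mathcal F$ to $J$.

A ball of radius $\sqrt N$ in dimension at most $N$ has volume at most $C^N$. The region just described therefore has volume at most $C^N\kappa^{|J|-\dim\mathcal F}$. For fixed $J$ and $v_0$, (B1) shows that the conditional density of the vector given the pairs $(u_i,y_i)$ is at most $(L/\psi(R))^N$.

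We have $p\le(1-\eta/2)N$ and $\dim\mathcal F\le\eta N/16$. A union bound over $J$ and $v_0$ thus gives a probability of at most
$$C^N\kappa^{(1-\eta/4)N-\dim\mathcal F-p}\le(C\kappa^{3\eta/16})^N,$$
which tends to zero for small $\kappa$. ∎

### A.4 Proof of Theorem 2

We work on the events above. Put $\rho_1=\sigma+n^{-s/K}$. We may assume that $h\le1$, and we have $h^s\le C_\theta\rho_1$.

**The first stage.** Let $\tau^2=\mathrm{tr}\,\hat W_{uu}$. We bound it by approximating $u_i$ by a constant on each slice. If an early slice contains a point $i_0$ with $|u_{i_0}|\le R_1$, use the constant $u_{i_0}$. The error is then at most $4(h+|\xi_i|+|\xi_{i_0}|)/\psi(R_1)$ if $|u_i|\le R_1$, and at most $2|u_i|$ otherwise. On all other slices, use $0$. Fewer than $\theta N$ points lie outside the early slices, so (8) yields
$$\tau^2\le C/R_1^2+C\sqrt\theta+C_\theta(h^2+\sigma^2)/\psi(R_1)^2 .$$
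With our order of choice, $\tau$ can be made smaller than any prescribed constant.

By the Courant–Fischer theorem, every $b\in\mathrm{Span}(\hat V_0)$ with $b'\hat\Sigma b=1$ satisfies $b'\hat Wb\le2\tau^2$. Lemma 3 gives $\hat W_{zz}\succeq cI$. The triangle inequality for the seminorms of $\hat W$ and $\hat\Sigma$ gives
$$c|b_z|\le\tau(\sqrt2+|b_u|),\qquad|b_u|\le C(1+|b_z|).$$
Hence $|b_z|\le C\tau$. Consequently, $\hat V_0$ is within $C\tau+o(1)$ of $B$ times an orthogonal matrix.

Put $Q=(\hat V_0'\hat\Sigma B)^{-1}$ and $B_*=BQ$. The singular values of $Q$ lie in $[1/2,2]$. The matrix $B_*$ belongs to $\mathcal A$, spans the EDR space, and satisfies $\|\hat V_0-B_*\|\le C\tau+o(1)$. Solving the equation $\hat V_0'\hat\Sigma b=0$ for $b_u$ also shows that
$$|b|\le C|b_z|\qquad\text{whenever }\hat V_0'\hat\Sigma b=0. \tag{9}$$
Since $\Delta(V)\le C\|V-B_*\|$, it remains to bound $\delta=\|V-B_*\|$ along the iterations.

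**The trimming step.** We first construct $f^*\in\mathcal F^K$. Consider an early slice containing a point $i_0$ with $|u_{i_0}|\le8R$. Put $t_0=u_{i_0}$ and $D_0=\nabla g(t_0)$. Lemma 1 gives $\|D_0^+\|\le C$.

The Taylor polynomial of degree $\ell$ of $t\mapsto D_0^+(g(t_0+t)-g(t_0))$ has bounded coefficients, and its linear part is the identity. Let $\pi_0$ be its formal inverse, truncated at degree $\ell$, and set
$$\pi(w)=t_0+\pi_0\big(D_0^+(w-g(t_0))\big).$$
For $|t|\le8R$ and all $\xi$, Taylor's formula gives
$$|\pi(g(t))-t|\le C(|t-t_0|^s+n^{-s}),\qquad|\pi(g(t)+\xi)-\pi(g(t))|\le C(|\xi|+|\xi|^s).$$
Set $f_i^*=\pi(w_i)$ on such a slice, and $f_i^*=0$ on the other slices.

Let $\zeta_i$ be the sum of $|\xi_j|+|\xi_j|^s$ over the slice of $i$, so that $\sum\zeta_i\le C_\theta N\sigma$. On a slice as above, $|w_i-g(t_0)|\le h+|\xi_{i_0}|$. If moreover $|u_i|\le8R$, then $|u_i-t_0|\le C(h+|\xi_i|+|\xi_{i_0}|)$. Therefore, on all early slices,
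$$|u_i-f_i^*|\le C(h^s+n^{-s}+\zeta_i)+C|u_i|\,\mathbb I[|u_i|>8R]. \tag{10}$$
The constant $C$ depends on $R$, but not on $R_1$ or $\theta$.

Now let $V=B_*+\Theta\in\mathcal A$, with $\delta=\|\Theta\|$ at most a small constant $\delta_*$. By (8), $|V'\bar x|\le1$. Call a point *displaced* if $|\Theta'x_i|>1$. There are at most $CN\delta^2$ displaced points. The identity $V'(x_i-\bar x)=Q'u_i+\Theta'x_i-V'\bar x$ has two consequences.

- Every undisplaced point of an early slice with $|u_i|\le R$ belongs to $J$. Hence $J$ omits at most $(\eta/16+\theta+C\delta^2)N\le\eta N/8$ points.
- Every point of $J$ with $|u_i|>8R$ is displaced and satisfies $|u_i|\le C|\Theta'x_i|^2$.

The second fact, (8) and (10) give
$$\beta:=N^{-1}\sum_{i\in J}|u_i-f_i^*|\le C\delta^2+C_\theta\rho_1 .$$

Let $(V_+,\hat f)$ solve (3), and write $V_+=B_*+\Xi$. Comparison with the feasible pair $(B_*,(Q'f_i^*)_i)$ shows that the minimum in (3) is at most $CN\beta$. The vectors $\tilde f_i=\hat f_i-(Q+\Xi_u)'f_i^*$ define an element of $\mathcal F^K$, and
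$$\Xi_z'z_i-\tilde f_i=(V_+'x_i-\hat f_i)-(Q+\Xi_u)'(u_i-f_i^*).$$
Sum the norms over $J$. For each column of $\Xi_z$, at least $\eta N/16$ of the points counted in Lemma 3 belong to $J$. Together with (9), this gives $c\|\Xi\|\le C\beta(1+\|\Xi\|)$. As $\beta$ is small,
$$\|\Xi\|\le C\delta^2+C_\theta\rho_1\le\delta/2+C_\theta\rho_1 .$$

The threshold $\delta_*$ does not depend on $R_1$ or $\theta$, so the first stage reaches it. For small $\sigma_0$, all iterates stay below it. At the end of the trimming step, $\delta\le C_\theta\rho_1$.

If the local step is skipped, then $n/p\le C_r(1+\log(n/p))^2$, so $n/p\le C_r$. In that case $\rho_1\le C_r\rho$, and the theorem follows.

**The local step.** We condition on the data used before the current batch. Assume that $\delta\le\delta_r$, where $\delta_r$ is a small constant depending on $r$. This holds initially if $\sigma_0$ is small.

Put $\tilde x=x-\bar x$, $\Theta=B_*-V$ and $u^*=B_*'\tilde x=t+\Theta'\tilde x$. Then $w=g_*(u^*)+\xi$, where $g_*(v)=g(\bar u+(Q')^{-1}v)$. By Lemma 1, $g_*$ is Lipschitz on a convex set containing $\{|v|\le2r\}$ and all the $u_i^*$, and $\nabla g_*(0)$ has smallest singular value at least $c$. With $\alpha=\min(1,s-1)$, the gradient of $g_*$ varies by at most $Cr^\alpha$ on $\{|v|\le2r\}$.

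The density of $t$ is at most $C$, and that of $u^*$ is at least $c$ near $0$. Also $\mathbb P(|\Theta'\tilde x|>r/2)\le C\delta^2/r^2$. A point is therefore kept with probability between $cr^K$ and $Cr^K$. Given that it is kept, $t$ has density at most $Cr^{-K}$ on a ball of radius $r$, and hence covariance at least $cr^2I$.

Each empirical bound stated below for batch $l$ fails with probability at most $C_r/N_l$. This follows from Chebyshev's inequality or, for (T4), from the bounded differences inequality. Since $N_l\ge cn/\log^2n$, the total failure probability tends to zero.

*Batch $0$.* Over the kept points, $w_i-g_*(0)-\nabla g_*(0)t_i$ has root mean square at most $Cr^{1+\alpha}+C_r(\delta+\sigma)$. The sample covariance of the $t_i$ is at least $cr^2I$. Hence $\|\hat D-\nabla g_*(0)\|\le Cr^\alpha$. For small $r$, the map $\varphi(v)=\hat D^+g_*(v)-v$ is then $C$-Lipschitz, and $Cr^\alpha$-Lipschitz on $\{|v|\le2r\}$.

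*Batch $l\ge1$.* For a kept point,
$$\hat D^+w_i=\Theta'\tilde x_i+\big(t_i+\varphi(t_i)\big)+e_i+\hat D^+\xi_i ,$$
where $e_i=\varphi(u_i^*)-\varphi(t_i)$. Distinguishing whether or not $|\Theta'\tilde x_i|\le r$, we get
$$|e_i|\le Cr^\alpha|\Theta'\tilde x_i|+C|\Theta'\tilde x_i|^2/r .$$
Sub-Gaussianity gives $\mathbb E\big(|\Theta'\tilde x|^2\,\mathbb I[|t|\le r]\big)\le C\delta^2r^K\log(1/r)$. Hence
$$\Big(\frac1{r^KN_l}\sum_{i\text{ kept}}|e_i|^2\Big)^{1/2}\le Cr^\alpha\sqrt{\log(1/r)}\,\delta+C_r\delta^2 . \tag{11}$$
Moreover, by Lemma 1, $t+\varphi(t)$ is uniformly within $C_rN_l^{-s/K}$ of one of the piecewise polynomials allowed in (4).

We next bound the design in (4) from below. Let $b$ be a unit vector with $\hat V_0'\hat\Sigma b=0$. Since $\hat V_0'\hat\Sigma V=I_K$, the matrix $[V,b]$ has smallest singular value at least $c$. By (B1), the pair $(t,b'\tilde x)$ has density at most $C$. For a small constant $\kappa_1$ and every real piecewise polynomial $F$, it follows that
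$$\mathbb P\big(|t|\le r,\ |b'\tilde x-F(t)|>\kappa_1\big)\ge cr^K-C\kappa_1r^K\ge cr^K/2 .$$
On $\{|t|\le r\}$, each of these events is a union of two positivity sets of functions from a vector space of dimension at most $C(p+r^{3K}N_l)$. Their VC dimension is thus at most $Cr^{3K}N_l$. By (T4), their frequencies are uniformly within $Cr^{3K/2}$ of their probabilities. For small $r$, we conclude that
$$\sum_{i\text{ kept}}\big(b'\tilde x_i-F(t_i)\big)^2\ge cr^KN_l\qquad\text{for all such }b\text{ and }F .$$

After the piecewise polynomials are partialled out, each column of $\hat\Theta-\Theta$ is therefore a linear image of the sum of three vectors: the $e_i$, the polynomial approximation error and the noise. The linear map depends only on the covariates of the batch. It has rank at most $p$ and norm at most $C(r^KN_l)^{-1/2}$.

Let $\delta_l$ be the error after batch $l$, and let $\nu_l$ be the norm of the contribution of the noise. Using (11), choose $r$ and then $\delta_r$ so that
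$$\delta_l\le\delta_{l-1}/2+C_rN_l^{-s/K}+\nu_l .$$
The bound $\sum|\xi_i|^2\le C_\theta N_l\sigma^2$ gives $\nu_l\le C_r\sigma$. Hence $\delta_l\le\delta_r$, and the argument can be iterated.

Set $\nu_l=0$ if the design bound or an earlier event fails. The $\xi_i$ are conditionally independent and centered, and the map has rank at most $p$. So $\mathbb E\nu_l^2\le C_r\sigma^2p/N_l$.

Unrolling the recursion, with $2^{-T}\le p/n$ and $N_l\ge cn/(T+1-l)^2$, gives whp
$$\delta_T\le\frac pn\,C_\theta\rho_1+C_rn^{-s/K}+\sum_{l=1}^T2^{l-T}\nu_l .$$
The last sum has expectation at most $C_r\sigma\sqrt{p/n}$. Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 3

Put $p_0=p-K$, and let $\mathbf e_1,\dots,\mathbf e_K$ be the canonical basis of $\mathbb R^K$. We use Fano's inequality in the following form (Duchi and Wainwright, 2013). Suppose that every ball of a given radius has prior mass at most $\pi_*$, and let $\mathcal I$ be the mutual information between the parameter and the data. Then an estimator is within this radius of the parameter with probability at most $(\mathcal I+\log2)/\log(1/\pi_*)$.

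**(a)** Consider model (5) with $x\sim\mathcal N_p(0,I)$, and draw the $\omega_j$ independently from $\mathcal N_K(0,I)$. For suitable $C_0$ and $q_0$, condition (6) holds with probability at least $0.9$.

Let $\vartheta$ be uniform on a $1/16$-separated subset of the unit ball of $\mathbb R^{p_0}$ with at least $16^{p_0}$ points. For $\delta\le1/2$, let $B_\vartheta$ have first column $(\sqrt{1-\delta^2|\vartheta|^2}\,\mathbf e_1,\delta\vartheta)$ and other columns $(\mathbf e_j,0)$, $j\ge2$. The corresponding spaces are $c\delta$-separated.

Given the design $X$ of the whole sample, the $q$ response vectors are independent and centered Gaussian, with covariance $\Gamma_\vartheta=I+\lambda XB_\vartheta B_\vartheta'X'$. We bound the Kullback–Leibler divergence to $\vartheta=0$ in two ways.

First, conditioning on the $\omega_j$ and using convexity gives the bound $qn\lambda\delta^2$.

Second, since $\Gamma_\vartheta,\Gamma_0\succeq I$, the symmetrized divergence for one response is
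$$\tfrac12\mathrm{tr}\big((\Gamma_\vartheta-\Gamma_0)\Gamma_0^{-1}(\Gamma_\vartheta-\Gamma_0)\Gamma_\vartheta^{-1}\big)\le\tfrac12\|\Gamma_\vartheta-\Gamma_0\|_F^2,$$
whose expectation is at most $Cn^2\lambda^2\delta^2$.

Thus $\mathcal I\le Cq\delta^2\min(n\lambda,n^2\lambda^2)\le Cn\delta^2/\sigma^2$. Taking $\delta=c\min(1,\sigma\sqrt{p/n})$ gives $\mathcal I\le p_0/10$. By Fano's inequality, $\vartheta$ is identified with probability at most $0.3$. Discarding the event on which (6) fails proves (a).

**(b)** Fix vectors $\omega_j$ satisfying (6). Tile $\mathbb R^K$ by cubes of side $h=c_1n^{-1/K}$, with centers $t_\iota$. Let $\phi$ be smooth, supported inside the unit cube centered at $0$, and equal to one on a smaller concentric cube, called the plateau. For $\zeta_\iota\in[-1,1]$, put
$$b(v)=c_2h^s\sum_\iota\zeta_\iota\,\phi\big((v-t_\iota)/h\big).$$
Given $\phi$, choose $c_2$ so that $b$, its derivatives up to order $\ell$ and the Hölder constant of the last one are all at most $1/4$.

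With $(v,z)\sim\mathcal N_p(0,I)$ and $\vartheta\in\mathbb R^{p_0}$, set
$$x=\big(v+(b(v)-\vartheta'z)\mathbf e_1,\ z\big),\qquad y^{(j)}=\sqrt\lambda\,\omega_j'v+\varepsilon^{(j)}.$$
The EDR space is spanned by $(\mathbf e_1,\vartheta)$ and the $(\mathbf e_j,0)$, $j\ge2$. The unstandardized index is $\tilde u=v+b(v)\mathbf e_1$. It is independent of $z$, so (LC) holds.

Suppose that $|\vartheta|\le1$. The map $v\mapsto\tilde u$ is a bi-Lipschitz bijection, and its inverse has bounded derivatives and Hölder constant up to order $s$. The density of $\tilde u$ is bounded below on balls, and above by a constant times the $\mathcal N_K(0,2I)$ density. Moreover, $x$ is a well-conditioned linear image of $(\tilde u,z)$. Hence (B1)–(B3) hold for suitable $L_0,\psi_0$. Since $\Sigma$ is well conditioned, an estimator $\tilde V$ yields an estimator of $\vartheta$ with error at most $C\Delta(\tilde V)$.

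Draw the $\zeta_\iota$ independently and uniformly, and draw $\vartheta\sim\mathcal N(0,h^{2s}I/p_0)$. Then $|\vartheta|\le1$ whp. Reveal all the pairs $(v_i,z_i)$, whose law does not depend on the parameters. The responses then carry no further information, and the data reduce to the numbers $b(v_i)-\vartheta'z_i$.

Call $i$ *good* if $v_i$ is alone in its cube and lies on the plateau. If $c_1$ is small and the plateau is large, each point is bad with probability at most $\eta/40$. With probability at least $0.9-o(1)$, there are then at most $p_0/2$ bad points and $\sum|z_i|^2\le2np_0$.

Reveal also the projection of $\vartheta$ on the span of the bad $z_i$, and the $\zeta_\iota$ of the cubes without a good point. The remaining component $\vartheta_\perp$ is Gaussian in dimension at least $p_0/2$. The remaining data are $c_2h^s\zeta_{\iota(i)}-\vartheta_\perp'z_i$ for good $i$, with independent uniform variables $\zeta_{\iota(i)}$. Since the Gaussian law maximizes the entropy for a given variance,
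$$\mathcal I\le\sum_{i\text{ good}}\frac12\log\frac{2\pi e\,(c_2^2/3+|z_i|^2/p_0)}{4c_2^2}\le Cn .$$
For small $\epsilon$, a ball of radius $\epsilon h^s$ has mass at most $(2e\epsilon^2)^{p_0/4}$ under the law of $\vartheta_\perp$. As $p_0\ge\eta n/2$, Fano's inequality bounds the probability of an error below $\epsilon h^s$ by $0.1$ when $\epsilon$ is a small constant. This proves (b).

**(c)** Use the construction of (b) with $b=0$ and $\vartheta\sim\mathcal N(0,I/(4p_0))$. Again $|\vartheta|\le1$ whp. Given the $z_i$, the component of $\vartheta$ orthogonal to all of them is independent of the data, and its dimension is at least $p_0-n\ge cp_0$. A ball of small constant radius therefore has posterior mass tending to zero. ∎
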